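# EXISTENCE THEOREMS FOR PARETO-LAGRANGE PROBLEMS WITHOUT REFLEXIVITY; CONDITIONS ON THE ORDERING CONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Lagrange problems of optimal control are considered whose cost is a Bochner integral in a Banach space $Z$, ordered by a pointed closed convex cone. The existence theorem of Cesari and Suryanarayana requires $Z$ to be reflexive and the cone to have the angle property. Under their remaining hypotheses, these two requirements are replaced by a weaker condition (πd) on finite sums of positive elements, and every competing pair is shown to be dominated by a Pareto minimum. If $Z$ is separable and complete separable control spaces are allowed, (πd) is also necessary for the theorem to hold. With the same proviso, and for state equations with finite dimensional values, a second condition is necessary and sufficient for property (K) to serve in place of property (Q). The positive cones of $l_1$ and of the trace class satisfy both conditions. The appendix contains the weak compactness theorem on which the necessity of (πd) rests.

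**1. Introduction.** Existence theorems for control problems with finitely many integral costs go back to Olech [12]. Cesari and Suryanarayana [9] allowed the cost to take values in a Banach space $Z$ ordered by a closed convex cone $\Lambda$. Their main result [9, Theorem 8.1] gives a Pareto minimum when $Z$ is reflexive, $\Lambda$ has the angle property, and the problem satisfies compactness and lower bound hypotheses together with Cesari's property (Q). They also state that the weaker property (K) is enough when the cost and the state equation both have finite dimensional values.

Avgerinos and Papageorgiou [2] later treated a particular class of evolution systems with costs in a separable reflexive Banach lattice. Their result and the present ones do not contain each other. Lower closure theorems in infinite dimensions, under compactness assumptions on the sequences involved, are due to Balder [3] and Balder and Hess [4], among others. For the existence of efficient points of abstract sets, see Borwein [6].

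Here we ask for which cones the theorem of [9] is true, with no additional assumption on the control problem. The answer involves property $(\pi)$ of [9], which amounts to the existence of a weakly compact base. The whole cone need not have this property. What is needed is that, given a sequence of decompositions of one positive element into positive terms, some subcone with property $(\pi)$ carries almost all the mass of infinitely many of them. We call this property (πd).

We prove that (πd) suffices in every Banach space, and that it yields a Pareto minimum below any prescribed value of the cost (Theorem 7.1). A stronger property (fd) permits (K) in place of (Q), provided the state equation has finite dimensional values. Both properties hold for summable sequences of criteria and for trace class operator costs, which are outside the scope of [9]. The scalar functional minimized in [9] may now have no minimum, so we work with sequences whose costs decrease in the order of $Z$.

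We then prove that, for separable $Z$, each of the two conditions is necessary for the corresponding statement (Theorem 8.1). The counterexamples use complete separable control spaces, which need not be $\sigma$-compact as they are in [9]; the existence theorem covers both kinds. Examples follow, among them a description of the Banach lattices and the solid cones with property (πd). The hardest step in the proof of necessity is placed in the appendix.

**2. Cones and weak compactness in Banach spaces.** Throughout, $Z$ is a real Banach space and $\Lambda\neq\{0\}$ is a closed convex cone with $\Lambda\cap(-\Lambda)=\{0\}$. We write $z\le w$ for $w-z\in\Lambda$. A point $z$ of a set $\mathcal A\subset Z$ is a *Pareto minimum* of $\mathcal A$ if $w\in\mathcal A$ and $w\le z$ imply $w=z$.

After rescaling the functional, the *angle property* of [9] states that for some $a\in Z^*$,
$$\|z\|\le az\qquad(z\in\Lambda).\tag{2.1}$$
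Whenever it holds, we fix such an $a$ and put $D=\{z\in\Lambda\mid az=1\}$. Comparing $v\in Z$ with points of $\Lambda$ gives
$$\|v\|\le av+(1+\|a\|)\operatorname{dist}(v,\Lambda).\tag{2.2}$$

A closed convex cone has *property* $(\pi)$ if some continuous linear functional, nonnegative on the cone, has relatively weakly compact sublevel sets in it. Equivalently, the cone has the angle property and its bounded subsets are relatively weakly compact. By Krein's theorem, every relatively weakly compact subset of $D$ lies in a subcone of $\Lambda$ with property $(\pi)$, namely the cone generated by its closed convex hull.

We shall use the following known results, in which $(G,\mu)$ is a finite measure space.

(I) (Grothendieck; see [13, Fact 2.4].) A subset of a Banach space which lies, for every $\varepsilon>0$, within distance $\varepsilon$ of a weakly compact set is relatively weakly compact.

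(II) (Diestel [10].) The elements of $L_1(G,Z)$ with values in a fixed weakly compact convex set form a weakly compact set.

(III) (Kadec and Pełczyński; see [1, §5.2].) A bounded sequence in $L_1(G)$ has a subsequence $h_k$ for which there are disjoint measurable sets $E_k$ such that the functions $h_k1_{G\setminus E_k}$ are uniformly integrable.

(IV) (Compactness of Young measures [3].) Let $w_k$ be measurable maps from $G$ into a separable Banach space. Suppose that for each $\varepsilon>0$ there is a compact set $K$ with $\mu\{w_k\notin K\}\le\varepsilon$ for all $k$. Then there are a subsequence and a measurable family of probability measures $\nu_t$ such that
$$\int_G\psi(t,w_k(t))\,d\mu\to\int_G\int\psi(t,w)\,d\nu_t(w)\,d\mu$$
whenever $\psi$ is measurable in $t$, continuous in $w$, and the functions $\psi(\cdot,w_k(\cdot))$ are uniformly integrable.

(V) (Šmulian [11, V.6.2].) A closed convex subset of a Banach space is weakly compact if every decreasing sequence of its nonempty closed convex subsets has nonempty intersection.

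(VI) (Skorokhod.) Every Borel probability measure on a complete separable metric space is the law of a map defined on $[0,1]$. A sequence of such measures on a compact metric space has a subsequence which can be so represented by maps converging a.e.

**3. A preliminary lemma.** The following is a case of the ordering principle of Brézis and Browder [7]; compare [6].

**LEMMA 3.1.** *Let $\Lambda$ have the angle property, and let $\mathcal A\subset c+\Lambda$ for some $c\in Z$. Suppose that every nonincreasing sequence in $\mathcal A$ has a lower bound in $\mathcal A$. Then for every $z_0\in\mathcal A$ there is a Pareto minimum $\bar z$ of $\mathcal A$ with $\bar z\le z_0$.*

**PROOF.** Choose successively $z_{k+1}\in\mathcal A$ with $z_{k+1}\le z_k$ and
$$az_{k+1}\le\inf\{az\mid z\in\mathcal A,\ z\le z_k\}+2^{-k}.$$
Let $\bar z\in\mathcal A$ be a lower bound of this sequence. If $z\in\mathcal A$ and $z\le\bar z$, then $az\ge az_{k+1}-2^{-k}\ge a\bar z-2^{-k}$ for all $k$. Hence $\|\bar z-z\|\le a(\bar z-z)\le0$. ∎

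**4. Two special properties of cones.** A *decomposition* of $z\in\Lambda$ is a finite family $(z_i)$ of elements of $\Lambda$ with sum $z$.

**DEFINITION 4.1.** The cone $\Lambda$ has *property* (πd) if for every $z\in\Lambda$, every sequence $(z_{ki})_i$, $k=1,2,\dots$, of decompositions of $z$, and every $\varepsilon>0$, there is a closed convex cone $\Lambda_0\subset\Lambda$ with property $(\pi)$ such that
$$\sum_{i:\ z_{ki}\notin\Lambda_0}\|z_{ki}\|\le\varepsilon\quad\text{for infinitely many }k.$$

**DEFINITION 4.2.** The cone $\Lambda$ has *property* (fd) if it has the angle property and, for every $z\in\Lambda$ and $\varepsilon>0$, there is a finite dimensional subspace $F\subset Z$ such that
$$\sum_i\operatorname{dist}(z_i,F)\le\varepsilon\quad\text{for every decomposition }(z_i)\text{ of }z.\tag{4.1}$$

**REMARK 4.1.** Property $(\pi)$ implies (πd), with $\Lambda_0=\Lambda$. In particular, (πd) holds if $Z$ is reflexive and $\Lambda$ has the angle property.

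**REMARK 4.2.** Assume (2.1). By homogeneity, both definitions need only be tested for $z\in D$. The *step function* of a decomposition of such a $z$ is the function on $[0,1]$ equal to $z_i/az_i$ on an interval of length $az_i$, zero terms being omitted. To verify (πd), it suffices to find, for each sequence $\eta_k$ of step functions of decompositions of $z$ and each $\varepsilon>0$, a weakly compact set $K$ such that $\{\eta_k\notin K\}$ has measure at most $\varepsilon$ for infinitely many $k$. Indeed, one then takes $\Lambda_0\supset K\cap D$.

**REMARK 4.3.** Let $\zeta\in L_1(G,Z)$, $\zeta\ge0$, $\int\zeta\le z$. The integrals of $\zeta$ over the cells of a finite partition of $G$, together with $z-\int\zeta$, form a decomposition of $z$. The conditional expectations of $\zeta$ on finite partitions approximate $\zeta$ in $L_1$.

**LEMMA 4.1.** *If $\Lambda$ lacks the angle property, there are finite families $(z_{ni})_i$ in $\Lambda$, $n=1,2,\dots$, whose sums $z_n$ satisfy*
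$$\sum_i\|z_{ni}\|=1,\qquad 0<\|z_n\|\le2^{-n}.$$
*Property* (πd) *implies the angle property.*

**PROOF.** If $0$ were outside the closed convex hull of the unit vectors of $\Lambda$, separation would give (2.1). This proves the first assertion, with $z_n\ne0$ because $\Lambda$ is pointed.

Given such families, decompose $z=\sum z_n$ into the terms $z_{ni}$, $n\le k$, and $\sum_{n>k}z_n$. Suppose that $\Lambda_0$ satisfies Definition 4.1 with $\varepsilon=1$, and let $a_0$ satisfy (2.1) on $\Lambda_0$. For infinitely many $k$, the terms lying in $\Lambda_0$ add up to a vector of norm at most $\|z\|+1$. For these $k$ we obtain $k\le1+\|a_0\|(\|z\|+1)$, which is impossible. ∎

**LEMMA 4.2.** *Let $\Lambda$ have the angle property, and suppose that for all $z\in\Lambda$ and $\varepsilon>0$, (4.1) holds with some reflexive subspace $F$. Then for all such $z,\varepsilon$ there is a weakly compact set $K$ with*
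$$\mu\{\zeta\notin K\}\le\varepsilon\quad\text{whenever }\zeta\in L_1(G,Z),\ \zeta\ge0,\ \int\zeta\le z,$$
*and $\Lambda$ has property* (πd). *In particular* (fd) *implies* (πd), *and under* (fd) *the set $K$ can be taken norm compact.*

**PROOF.** Let $F_j$ satisfy (4.1) with $4^{-j}\varepsilon/2$ in place of $\varepsilon$. By Remark 4.3, $\int\operatorname{dist}(\zeta,F_j)\le4^{-j}\varepsilon/2$. Also $\int\|\zeta\|\le az$. Take $r>2az/\varepsilon$ and put
$$K=\{w\mid\|w\|\le r,\ \operatorname{dist}(w,F_j)\le2^{-j}\text{ for all }j\ge1\}.$$
This closed convex set is weakly compact by (I), and it is totally bounded if the $F_j$ are finite dimensional. Chebyshev's inequality gives the estimate, and Remark 4.2 gives (πd). ∎

**5. Notations.** The setting is that of [9, §§5, 8], with more general state and control spaces. Let $G$ be a metric space with a finite complete measure $\mu$ for which Borel sets are measurable. Let $B$ be a Banach space, $Y$ a separable metric space, and $U$ a Souslin metric space. Thus $U$ may be $\sigma$-compact, or complete and separable.

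Let $A\subset G\times Y$ have nonempty sections $A(t)$, and let $U(t,y)\subset U$ be nonempty for $(t,y)\in A$. On
$$S=\{(t,y,u)\mid(t,y)\in A,\ u\in U(t,y)\}$$
we are given $f:S\to B$ and $g:S\to Z$, subject to two conditions.

(C) For each $\varepsilon>0$ there is a compact $K\subset G$, $\mu(G\setminus K)<\varepsilon$, such that the parts $A_K,S_K$ of $A,S$ over $K$ are closed, and $f,g$ are continuous on $S_K$ for the weak topologies of $B,Z$.

$(\alpha_0)$ There is $\phi\in L_1(G,Z)$ with $g(t,y,u)\ge\phi(t)$ on $S$.

Let $X_0$ be a subset of a topological space $X$. Let $L$ map $X_0$ into $L_1(G,B)$, and let $M$ map $X_0$ into the measurable functions from $G$ to $Y$. A pair $(x,u)$, with $x\in X_0$ and $u$ measurable, is *admissible* if
$$(t,Mx(t),u(t))\in S,\qquad Lx(t)=f(t,Mx(t),u(t))\quad\text{a.e.},$$
and the Bochner integral
$$I[x,u]=\int_Gg(t,Mx(t),u(t))\,d\mu$$
exists. A class $\Omega$ of admissible pairs is *closed* if the following holds: when $(x_k,u_k)\in\Omega$, $x_k\to x$, and $(x,u)$ is admissible, there is $(x,\bar u)\in\Omega$ with $I[x,\bar u]\le I[x,u]$. The class of all admissible pairs is closed. Our compactness hypothesis is this.

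(H) Every sequence $(x_k,u_k)$ in $\Omega$ has a subsequence along which, for some $x\in X_0$, we have $x_k\to x$, $Lx_k\to Lx$ weakly in $L_1(G,B)$, and $Mx_k\to Mx$ in measure.

The hypotheses of [9, Theorem 8.1] imply (H). There, sequential compactness and the convergence properties of $L,M$ give the three limits, the closed graph property gives $x\in X_0$, and the closure properties identify the limits.

For $(t,y)\in A$ put
$$\bar Q(t,y)=\{(p,\xi)\in Z\times B\mid p\ge g(t,y,u),\ \xi=f(t,y,u)\text{ for some }u\in U(t,y)\}.$$
For fixed $t$, these sets have *property* (Q) if, for every $y_0\in A(t)$,
$$\bar Q(t,y_0)=\bigcap_{\delta>0}\operatorname{cl}\operatorname{co}\bigcup\{\bar Q(t,y)\mid y\in A(t),\ d(y,y_0)<\delta\}.$$
They have *property* (K) if this holds with "co" omitted. Closures are taken in norm.

We call the data a *(Q)-problem* if (C), $(\alpha_0)$ and (H) hold, $\Omega$ is nonempty and closed, and for almost every $t$ the sets $\bar Q(t,y)$ are closed and convex and have property (Q). A *(K)-problem* is defined in the same way with (K). Every (Q)-problem is a (K)-problem. A pair in $\Omega$ is a Pareto minimum if its cost is a Pareto minimum of $I(\Omega)$.

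**6. A lower closure theorem.** In this section the $\bar Q(t,y)$ may be any closed convex subsets of $Z\times B$.

**THEOREM 6.1.** *Let $A(t)$ be closed for almost every $t$, and assume one of the following:*

(a) *$\Lambda$ has property* (πd), *and the sets $\bar Q$ have property* (Q) *for almost every $t$;*

(b) *$\Lambda$ has property* (fd), *$\dim B<\infty$, and the sets $\bar Q$ have property* (K) *for almost every $t$.*

*Let $y_k\to y$ in measure, let $\xi_k\to\xi$ weakly in $L_1(G,B)$, and let $\eta_k,\phi\in L_1(G,Z)$. Suppose that for all $k$ we have $\int\eta_{k+1}\le\int\eta_k$ and*
$$y_k(t)\in A(t),\quad(\eta_k(t),\xi_k(t))\in\bar Q(t,y_k(t)),\quad\eta_k(t)\ge\phi(t)\quad\text{a.e.}$$
*Then $y(t)\in A(t)$ a.e., and there is $\eta\in L_1(G,Z)$ such that $(\eta(t),\xi(t))\in\bar Q(t,y(t))$ a.e. and $\int\eta\le\int\eta_k$ for all $k$.*

**PROOF.** Translating $\bar Q(t,y)$ by $(-\phi(t),0)$, we may assume $\phi=0$. Since the integrals decrease, we may pass freely to subsequences. Thus we assume $y_k\to y$ a.e., and $y(t)\in A(t)$ follows.

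Put $z=\int\eta_1$. By Lemma 4.1 the angle property holds, so $\int\|\eta_k\|\le az$. By (III) we may assume that the functions $\zeta_k=\eta_k1_{G\setminus E_k}$ are uniformly integrable, where the $E_k$ are disjoint. For each $t$ we have $\zeta_k(t)=\eta_k(t)$ for all large $k$, and
$$\int\zeta_k\le\int\eta_m\qquad(k\ge m).\tag{6.1}$$

Choose conditional expectations $\bar\zeta_k$ of $\zeta_k$ on finite partitions with $\|\bar\zeta_k-\zeta_k\|_1\to0$. Property (πd) holds in both cases. Apply it to the decompositions of Remark 4.3, successively with $\varepsilon=1/j$, and pass to a diagonal subsequence. We obtain cones $\Lambda_j$ with property $(\pi)$ such that
$$\int_{\{\bar\zeta_k\notin\Lambda_j\}}\|\bar\zeta_k\|\,d\mu\le1/j\qquad(k\ge j).$$
By uniform integrability, for each $j$ the functions $\bar\zeta_k$, $k\ge j$, are within $2/j$ in $L_1$ of functions with values in one bounded part of $\Lambda_j$. By (II) and (I), the sequence $\bar\zeta_k$ is relatively weakly compact. We may therefore assume that $\zeta_k\to\eta$ weakly in $L_1(G,Z)$. As $\Lambda$ is weakly closed, (6.1) gives $\int\eta\le\int\eta_m$ for all $m$.

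Put $w_k=(\zeta_k,\xi_k)$. For almost every $t$,
$$w_k(t)\in\bar Q(t,y_k(t))\quad\text{for all large }k.\tag{6.2}$$
In case (a), Mazur's theorem gives elements of $\operatorname{co}\{w_k\mid k\ge n\}$ which converge a.e. to $(\eta,\xi)$ as $n\to\infty$. The required inclusion follows from (6.2) and property (Q).

In case (b), the $w_k$ are uniformly integrable and take their values a.e. in a separable subspace. By Lemma 4.2 and $\dim B<\infty$, they satisfy the hypothesis of (IV). Use first $\psi=\|w\|$, and then $\psi=1_E(t)\ell(w)$ with $\ell$ linear and continuous. This shows that $\nu_t$ has barycenter $(\eta(t),\xi(t))$ a.e. The function
$$\psi_n(t,w)=\min\Big(1,\inf_{k\ge n}\|w-w_k(t)\|\Big)$$
vanishes at $w=w_k(t)$ for $k\ge n$, so $\int\psi_n(t,w)\,d\nu_t(w)=0$ a.e. Thus $\nu_t$ is carried by the set of cluster points of the sequence $w_k(t)$. By (6.2) and (K), these points lie in $\bar Q(t,y(t))$. This set is closed and convex, so it contains the barycenter. ∎

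**7. An existence theorem for Pareto-Lagrange problems.**

**THEOREM 7.1.** *Let $Z$ be any real Banach space.*

(a) *If $\Lambda$ has property* (πd), *then in every (Q)-problem, for every $(x_0,u_0)\in\Omega$, there is a Pareto minimum $(x,u)\in\Omega$ with $I[x,u]\le I[x_0,u_0]$.*

(b) *If $\Lambda$ has property* (fd), *the same is true of every (K)-problem with $\dim B<\infty$.*

**PROOF.** The cone has the angle property, and $I(\Omega)\subset\int\phi+\Lambda$. By Lemma 3.1, it suffices to find a lower bound in $I(\Omega)$ for a nonincreasing sequence $I[x_k,u_k]$ with $(x_k,u_k)\in\Omega$.

Take a subsequence and a point $x$ as in (H). By (C), $A(t)$ is closed for almost every $t$. Theorem 6.1 gives $\eta\in L_1(G,Z)$ with
$$(\eta(t),Lx(t))\in\bar Q(t,Mx(t))\ \text{ a.e.},\qquad\int\eta\le I[x_k,u_k]\ \text{ for all }k.$$

Let $K$ be as in (C). Since $S_K$ is separable, $f$ and $g$ map it into separable subspaces, where the weak and norm Borel sets agree. Hence the set of $(t,u)\in K\times U$ such that
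$$(t,Mx(t),u)\in S,\quad f(t,Mx(t),u)=Lx(t),\quad g(t,Mx(t),u)\le\eta(t)$$
is product measurable, and almost all its sections are nonempty. A product measurable set with nonempty sections admits a measurable selection when $\mu$ is complete and $U$ is Souslin [8, Theorem III.22]. Countably many sets $K$ cover almost all of $G$, so we obtain a measurable $u(t)$ satisfying these relations a.e.

The function $\gamma(t)=g(t,Mx(t),u(t))$ is strongly measurable, and $\phi\le\gamma\le\eta$. By (2.1), $\|\gamma-\phi\|\le a(\eta-\phi)$, so $\gamma$ is integrable. Thus $(x,u)$ is admissible and $I[x,u]\le\int\eta$. Since $\Omega$ is closed, there is $(x,\bar u)\in\Omega$ with $I[x,\bar u]\le I[x_k,u_k]$ for all $k$. ∎

**REMARK 7.1.** By Remark 4.1, part (a) contains [9, Theorem 8.1]. Part (b) contains the statement on property (K) which accompanies that theorem, since one may take $F=Z$ in (4.1) when $\dim Z<\infty$.

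**8. Necessity of the conditions on the cone.** Call a problem *elementary* if it has the following form. The space $G$ is $[0,1]$ with Lebesgue measure, $B=\mathbb R$, and
$$X=X_0=Y=\{0,1,\tfrac12,\tfrac13,\dots\},\qquad Mx(t)=x,\qquad Lx=0.$$
Further, $A=G\times Y$, $U(t,y)=U$ is a fixed complete separable metric space, and $\Omega$ consists of all admissible pairs. Then $\Omega$ is closed and (H) holds, as do all the hypotheses of [9] on $L$ and $M$.

**THEOREM 8.1.** *Let $Z$ be separable.*

(a) *Every (Q)-problem has a Pareto minimum if and only if $\Lambda$ has property* (πd).

(b) *Every (K)-problem with $\dim B<\infty$ has a Pareto minimum if and only if $\Lambda$ has property* (fd).

*In either case, if the property fails, there is an elementary counterexample.*

Two lemmas precede the proof. In both, $Z$ is separable and (2.1) holds. For $z\in D$, define the closed convex set
$$W(z)=\Big\{\eta\in L_1([0,1],Z)\ \Big|\ \eta(t)\in D\text{ a.e.},\ \int\eta=z\Big\}.$$
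For a sequence $\eta_k$ in $W(z)$, put
$$e_n(t,p)=\operatorname{dist}\big(p,\operatorname{co}\{\eta_k(t)\mid k\ge n\}+\Lambda\big),\qquad e=\sup_ne_n.$$
We consider the following conditions, required for almost every $t$ and all $p\in Z$:
$$h(t,p)=\lim_k\operatorname{dist}(p-\eta_k(t),\Lambda)\ \text{ exists};\tag{8.1}$$
$$h(t,p)=e(t,p).\tag{8.2}$$

**LEMMA 8.1.** *Suppose that a sequence $\eta_k$ in $W(z)$ satisfies (8.1) and does not converge in $L_1$. Then there is an elementary (K)-problem with no Pareto minimum. If (8.2) also holds, it is a (Q)-problem.*

**PROOF.** Set all $\eta_k$ equal to $z$ on the exceptional null set. Put
$$P_k=\{\lambda\in\Lambda\mid a\lambda\ge1/k\},\qquad h_{1/k}(t,p)=\operatorname{dist}(p-\eta_k(t),P_k),\qquad h_0=h.$$
Since $\Lambda+z/k\subset P_k\subset\Lambda$, we have $h_{1/k}\to h_0$ pointwise. Each $h_y(t,\cdot)$ is nonnegative, convex, 1-Lipschitz, and nonincreasing for the order. Let $U=\Lambda\times[0,\infty)$, and for $u=(p,r)$ define
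$$g(t,y,u)=p,\qquad f(t,y,u)=h_y(t,p)+r.$$

Condition $(\alpha_0)$ holds with $\phi=0$. Let $(p_j)$ be dense in $Z$. By the theorems of Lusin and Egorov, there are compact sets $K$ of measure arbitrarily near 1 on which every $\eta_k$ is continuous and each sequence $h_{1/k}(\cdot,p_j)$ converges uniformly. The Lipschitz bound makes $f$ continuous on $K\times Y\times U$, so (C) holds. Moreover,
$$\bar Q(t,y)=\{(p,s)\mid p\in\Lambda,\ s\ge h_y(t,p)\}.$$
These sets are closed and convex. They have property (K) because $h_y(t,p)$ is continuous in $(y,p)$.

Property (Q) needs checking only at $y=0$. The closed convex set $\{(p,s)\mid p\in\Lambda,\ s\ge e_n(t,p)\}$ contains $\bar Q(t,y)$ for all $y\le1/n$. Under (8.2) the intersection of these sets is $\bar Q(t,0)$, and (Q) follows.

The state equation says that $r(t)=0$ and $h_x(t,p(t))=0$ a.e. For $x=1/k$ this means $p(t)\in\eta_k(t)+P_k$, and the corresponding costs fill $z+P_k$. For an admissible pair with $x=0$, dominated convergence gives
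$$\delta_k=\int\operatorname{dist}(p(t)-\eta_k(t),\Lambda)\,dt\to0.$$
By Jensen's inequality, $\int p\in z+\Lambda$. If $\int p=z$, then integration of (2.2) gives $\|p-\eta_k\|_1\le(1+\|a\|)\delta_k\to0$, contrary to hypothesis. Therefore
$$I(\Omega)=z+(\Lambda\setminus\{0\}).$$
This set has no Pareto minimum, since $z+\lambda/2$ lies strictly below $z+\lambda$. ∎

A sequence $\eta_k'$ of convex combinations of the $\eta_j$ is *derived* from $(\eta_j)$ if, for each $n$, all but finitely many $\eta'_k$ lie in $\operatorname{co}\{\eta_j\mid j\ge n\}$. This relation is transitive and includes passage to subsequences. Given countably many sequences, each derived from the preceding one, a diagonal choice gives a sequence derived from all of them. The idea of stabilizing a sequence in $L_1(G,Z)$ by convex combinations is found in Talagrand [14].

**LEMMA 8.2.** *Every sequence in $W(z)$ has a derived sequence satisfying (8.1) and (8.2).*

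**PROOF.** Fix $p$ and write $d_k(t)=\operatorname{dist}(p-\eta_k(t),\Lambda)$. Always $e(t,p)\le\liminf d_k(t)$. Passing to a derived sequence does not decrease $e$ and, by convexity, does not increase $\limsup d_k$. Hence the relation $\lim d_k=e(\cdot,p)$ a.e., once obtained, persists. All these functions are 1-Lipschitz in $p$. By separability and a diagonal choice, it suffices to obtain the relation for one given $p$.

Let $J(\zeta)=\int\operatorname{dist}(p-\zeta(t),\Lambda)\,dt$, and put
$$C_n=\operatorname{co}\{\eta_k\mid k\ge n\},\qquad c_n=\inf_{C_n}J,\qquad c=\sup_nc_n.$$
Let $L_1^+$ be the cone of integrable $\Lambda$-valued functions. The convex set $C_n+L_1^+-p$ has distance at least $c_n$ from $0$ in $L_1$. So there is a functional of norm at most 1 which is at least $c_n$ on this set, and hence nonnegative on $L_1^+$. As $Z$ is separable, it is represented by a weak\* measurable function $b_n(t)$ with values in the unit ball of $Z^*$. Testing with $1_E\lambda$, for $\lambda$ in a countable dense subset of $\Lambda$, shows that $b_n(t)\ge0$ on $\Lambda$ for almost every $t$.

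Keep $c_n,c,b_n$ fixed, and pass to a derived sequence, still called $\eta_k$, with $\limsup J(\eta_k)\le c$. By Mazur's theorem in $L_2[0,1]$ and a diagonal choice, we may also arrange that, for each $n$, the uniformly bounded functions $b_n(t)(\eta_k(t)-p)$ converge a.e. to some $\ell_n(t)$. Then $\int\ell_n\ge c_n$, so $\ell=\sup_n\ell_n$ satisfies $\int\ell\ge c$.

For $w\in Z$ and $\lambda\in\Lambda$ we have $\|w+\lambda-p\|\ge b_n(t)(w-p)$. For the new sequence it follows that
$$\ell\le e(\cdot,p)\le\liminf d_k\ \text{ a.e.},\qquad\limsup\int d_k\le\int\ell.$$
By bounded convergence $\int(\ell-d_k)^+\to0$, and so $d_k\to\ell$ in $L_1$. Along a subsequence $d_k\to\ell$ a.e., and for this subsequence $\ell\le e(\cdot,p)\le\lim d_k=\ell$. ∎

**PROOF OF THEOREM 8.1.** Sufficiency is Theorem 7.1.

Suppose first that $\Lambda$ lacks the angle property, and take $z_{ni},z_n$ from Lemma 4.1. Partition $[0,1)$ into intervals $G_n$ of positive length, and each $G_n$ into intervals $G_{ni}$ of positive length. Let $U$ be a point and $f=0$. For $t\in G_{ni}$ put
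$$g(t,y)=\begin{cases}z_{ni}/|G_{ni}|,&y\le1/n,\\ 2z_n/|G_n|,&y>1/n,\end{cases}$$
and let $g(1,y)=0$. Conditions (C) and $(\alpha_0)$ are clear, and (Q) holds because $g(t,\cdot)$ is locally constant on $Y$. The state $x=0$ is not admissible, since $\int\|g(t,0)\|\,dt=\infty$. The cost of $x=1/k$ is $\sum_nz_n+\sum_{n>k}z_n$, which decreases strictly with $k$. This is a counterexample for both (a) and (b). From now on we assume (2.1).

(a) Suppose that (πd) fails. By Theorem A.1 of the appendix, some $W(z)$ is not weakly compact. By (V), it contains nonempty closed convex sets $W_1\supset W_2\supset\cdots$ with empty intersection. Choose $\eta_k\in W_k$. No derived sequence converges in $L_1$, because its limit would lie in every $W_k$. Lemmas 8.2 and 8.1 now give the counterexample.

(b) Suppose that (fd) fails for $z\in D$ and $\varepsilon>0$. Let $(p_j)$ be dense in $Z$, and let $F_k$ be the span of $p_1,\dots,p_k$. There are step functions $\eta_k\in W(z)$ of decompositions of $z$ with
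$$\int\operatorname{dist}(\eta_k,F_k)>\varepsilon.\tag{8.3}$$
The map $w\mapsto(\operatorname{dist}(p_j-w,\Lambda))_j$ sends $D$ into a compact metrizable product of intervals. It is injective, because its value determines $w+\Lambda$ and $\Lambda$ is pointed. By (VI) we may pass to a subsequence, and replace the $\eta_k$ by simple functions with the same laws, so that (8.1) holds for all $p_j$, and hence for all $p$.

Inequality (8.3) is unchanged. It excludes convergence in $L_1$, since $\int\operatorname{dist}(\eta,F_k)\to0$ for each fixed $\eta\in L_1$. Lemma 8.1 completes the proof. ∎

**REMARK 8.1.** The first part of the proof uses neither separability nor controls. Thus the angle property is necessary in every Banach space, even in the exact setting of [9]. We do not know whether all of Theorem 8.1 remains true for nonseparable $Z$, or when only $\sigma$-compact control spaces are admitted.

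**EXAMPLE 1.** *Countably many criteria.* Let $Z$ be the $l_1$-sum of reflexive spaces $Z_n$, $n=1,2,\dots$, ordered coordinatewise by nonzero closed convex cones which satisfy (2.1) with uniformly bounded functionals $a_n$. Then $a=\sum a_n$ satisfies (2.1). For $F=Z_1\oplus\dots\oplus Z_N$ and any decomposition of $z=(z^n)$,
$$\sum_i\operatorname{dist}(z_i,F)\le\sum_{n>N}a_nz^n.$$
By Lemma 4.2 the cone has property (πd), and it has (fd) if the $Z_n$ are finite dimensional. It does not have property $(\pi)$, since it contains a copy of the unit vector basis of $l_1$.

In $l_1$, with basis $e_0,e_1,\dots$, consider the elementary problem without controls given by $f=0$, $g(t,0)=2e_0$ and $g(t,1/k)=(1+1/k)e_k$. On $\bar Q(t,y)$, $y\le1/n$, we have $p\ge0$ and $p^0/2+\sum_{k\ge n}p^k\ge1$. Letting $n\to\infty$ proves (Q). Here $aI$, with $a$ the sum of the coordinates, has no minimum. So the scalarization used in [9] does not extend to these cones.

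**EXAMPLE 2.** *Operator valued costs.* Let $Z$ be the space of selfadjoint trace class operators on a Hilbert space, $\Lambda$ the positive operators, and $a$ the trace. For an orthogonal projection $P$ and $T_i\ge0$, write $T_i-PT_iP=(1-P)T_i+PT_i(1-P)$. Factoring through $T_i^{1/2}$ gives the known estimate (compare [15])
$$\|T_i-PT_iP\|_1\le2(\operatorname{tr}T_i)^{1/2}\big(\operatorname{tr}(1-P)T_i\big)^{1/2}.$$
If $\sum T_i=T$, the right sides add up to at most $2(\operatorname{tr}T)^{1/2}(\operatorname{tr}(1-P)T)^{1/2}$. This is arbitrarily small for suitable $P$ of finite rank, so (fd) holds with $F=PZP$.

**EXAMPLE 3.** *Banach lattices.* The positive cone has property (πd) if and only if $Z$ is lattice isomorphic to some $l_1(\Gamma)$, and it then has (fd), as in Example 1. Indeed, under (πd) the expression $a|z|$ is an equivalent lattice norm, additive on $\Lambda$. By Kakutani's theorem we may take $Z=L_1(m)$. Suppose that some set of finite positive measure contains no atom, and decompose its indicator into $k$ indicators of sets of equal measure. The unit vectors of a cone with property $(\pi)$ are uniformly integrable, so for large $k$ such a cone contains none of the terms. This contradicts (πd), and hence $L_1(m)=l_1(\Gamma)$.

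**EXAMPLE 4.** *Solid cones.* Let $z$ be interior to $\Lambda$, and let $v_k$ be any sequence in a sufficiently small ball about $0$. Apply (πd) to the decompositions $z=(z/2+v_k)+(z/2-v_k)$, with $\varepsilon<\|z\|/4$. Both terms lie in $\Lambda_0$ for infinitely many $k$, so $v_k$ has a weakly convergent subsequence. Thus a solid cone has (πd) exactly when $Z$ is reflexive and the angle property holds, which are the hypotheses of [9].

Property (fd) makes order intervals totally bounded, so for a solid cone it forces $\dim Z<\infty$. In particular, by Theorem 8.1, (K) cannot replace (Q) for any solid cone in $l_2$.

**EXAMPLE 5.** The angle property, compact order intervals and the Radon-Nikodým property do not together imply (πd). Let $N_k=2^k$, and let $Z$ be the $l_1$-sum of $\mathbb R$ and the spaces $l_\infty^{N_k}$, $k\ge1$. This is a separable dual space. Put
$$q_k(v)=\max_i\max(v_i,-N_kv_i),\qquad\Lambda=\Big\{(s,(v^k))\ \Big|\ \sum_kq_k(v^k)\le s\Big\}.$$
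Then (2.1) holds with the functional $2s$. If $0\le(r,w)\le(s,v)$, all coordinates of $w^k$ and of $v^k-w^k$ are at least $-s/N_k$. Hence $\|w^k\|\le\|v^k\|+s/N_k$, and order intervals are compact.

Let $v_{ki}=e_i-N_k^{-1}(1,\dots,1)$, placed in the $k$th block. The vectors $N_k^{-1}(1,v_{ki})$, $i\le N_k$, form a decomposition of $(1,0)$. Since $1/2\le\|v_{ki}\|\le1$, any sequence of vectors $v_{ki}$ from different blocks is equivalent to the basis of $l_1$. A cone with property $(\pi)$ therefore contains terms from only finitely many of these decompositions, and (πd) fails.

**Appendix.** A weakly compact subset of $L_1([0,1],Z)$ need not be concentrated, up to small measure, on a weakly compact subset of $Z$; see Batt and Hiermeyer [5] and Rodríguez [13]. We show that the sets $W(z)$ are better behaved, because they are stable under rearrangement and under mixing of laws.

**THEOREM A.1.** *Let $Z$ be separable and let $\Lambda$ have the angle property. If $W(z)$ is weakly compact for every $z\in D$, then $\Lambda$ has property* (πd).

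We first prove an alternative in the spirit of Hall's marriage theorem.

**LEMMA A.1.** *Let $\nu_k$ be countably many probability measures with finite supports $V_k$, labelled so as to be disjoint. For each $v\in\bigcup V_k$, let $\Gamma_v$ be an event in a probability space $(\Sigma,P)$. Let $0<\gamma<1$. Then at least one of the following holds.*

(i) *There is a random element $v(\sigma,s)$ on $\Sigma\times[0,1]$, whose law is a countable convex combination of the $\nu_k$, such that $\sigma\in\Gamma_{v(\sigma,s)}$ with probability at least $\gamma$.*

(ii) *There are sets $V_k'\subset V_k$ with $\nu_k(V_k')>1-\gamma$ and $P\big(\bigcup_k\bigcup_{v\in V_k'}\Gamma_v\big)<\gamma$.*

**PROOF.** Consider systems of numbers $c_k\ge0$ and functions $\theta_v\ge0$ in $L_1(P)$, with $\theta_v=0$ off $\Gamma_v$, such that
$$\theta=\sum_v\theta_v\le1,\qquad\int\theta_v\le c_k\nu_k(v)\ \ (v\in V_k),\qquad\sum_{v\in V_k}\int\theta_v\ge\gamma c_k.$$
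The zero system is one. Order the systems componentwise. Order bounded increasing nets converge in $L_1$, and $c_k\le1/\gamma$, so Zorn's lemma gives a maximal system. For it, let $V_k'$ consist of those $v\in V_k$ for which $\theta=1$ a.e. on $\Gamma_v$.

Suppose $\nu_k(V_k\setminus V_k')\ge\gamma$ for some $k$. Add $\tau>0$ to $c_k$, and for each $v\in V_k\setminus V_k'$ add to $\theta_v$ the multiple of $(1-\theta)1_{\Gamma_v}$ with integral $\tau\nu_k(v)$. For small $\tau$ this is a larger system, which is impossible. Thus $\nu_k(V_k')>1-\gamma$ for all $k$, and (ii) holds if $\int\theta<\gamma$.

Otherwise, divide the system by $\max(1,\sum c_k)$. Since $\int\theta\ge\gamma\max(1,\sum c_k)$ before the division, we have $\int\theta\ge\gamma$ after it. Increase one $c_k$, if necessary, to make $\sum c_k=1$. Given $\sigma$, use $s$ to choose $v$ with probability $\theta_v(\sigma)$. With the remaining probability $1-\theta(\sigma)$, choose $v$ in proportion to the deficits $c_k\nu_k(v)-\int\theta_v$, whose sum is $1-\int\theta$. The resulting law is $\sum c_k\nu_k$, and (i) holds. ∎

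**PROOF OF THEOREM A.1.** Let $\eta_k$ be the step functions of a sequence of decompositions of $z\in D$. We verify the condition in Remark 4.2. In doing so we may pass to subsequences and replace the $\eta_k$ by functions with the same laws. Let $T$ be the unit ball of $Z^*$ with a metric for its weak\* topology, and let $(b_j)$ be dense in $T$.

*Step 1.* Apply (VI) through the injective map $w\mapsto(b_jw)_j$. We may then assume that $b_j\eta_k$ converges a.e. for each $j$. We may also assume that $\eta_k\to\eta\in W(z)$ weakly, so these limits are $b_j\eta$. The dyadic conditional expectations $\tilde\eta_k$ of $\eta$ belong to $W(z)$ and converge to $\eta$ a.e.

Let $\nu_k$ be the law of $(\eta_k,\tilde\eta_k)$, and let $V_k$ be its finite support. For $v=(v',v'')$ put $\Delta v=v'-v''$. Then
$$\int|b_j\Delta v|\,d\nu_k(v)\to0\quad\text{for every }j.\tag{A.1}$$
Say that a random element has *rank $n$* if its law is a countable convex combination of the $\nu_k$, $k\ge n$. Let $v_n$ have rank $n$ for each $n$, and let $b$ be a random element of $T$ on the same probability space. We claim that
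$$\operatorname{Prob}(b\Delta v_n>\delta)\to0\quad\text{for every }\delta>0.\tag{A.2}$$

By (VI), applied to the joint law, we may take the probability space to be $[0,1]$. Then $v_n',v_n''\in W(z)$. For $\zeta\in W(z)$ and measurable $E$, the functions
$$z+1_E(\zeta-z),\qquad z+(1-1_E)(\zeta-z),$$
compressed onto the two halves of $[0,1]$, together form an element of $W(z)$. Hence all the functions $1_E(\zeta-z)$ lie in one weakly compact set.

With $E_n=\{b\Delta v_n>\delta\}$, the sequence $1_{E_n}\Delta v_n$ is therefore relatively weakly compact. By (A.1), each of its weak limit points is annihilated a.e. by all the $b_j$, so the sequence is weakly null. Thus
$$\delta|E_n|\le\int_{E_n}b(t)\Delta v_n(t)\,dt\to0,$$
which proves (A.2).

*Step 2.* In this step and the next, fix $\delta>0$ and let $k$ range over an arbitrary infinite set of indices. Put $R(v)=\{b\in T\mid b\Delta v>\delta\}$, an open set. Let $\mathcal F$ be the family of all closed subsets of $T$, and let $\Sigma=\{0,1\}^{\mathcal F}$. Define $\sigma(v)\in\Sigma$ by
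$$\sigma(v)_C=1\quad\text{if and only if}\quad R(v)\cap C=\emptyset.$$
Let $P_k$ be the image of $\nu_k$ under this map. Let $P$ be a weak\* cluster point of the sequence $P_k$ among the Radon probability measures on the compact space $\Sigma$. We complete $P$.

For countable $\mathcal C\subset\mathcal F$, put
$$N_{\mathcal C}(\sigma)=T\setminus\bigcup\{C\in\mathcal C\mid\sigma_C=1\}.$$
For open $O$, the event $\{O\cap N_{\mathcal C}\ne\emptyset\}$ is measurable, being the inverse image of an analytic subset of $\{0,1\}^{\mathcal C}$. It shrinks as $\mathcal C$ grows. Fix a countable base of $T$ which includes $T$ itself. By taking a countable union of families, we find one $\mathcal C$ which minimizes the probability of this event for every basic $O$. Write $N=N_{\mathcal C}$. Comparison with $\mathcal C\cup\{C\}$ gives, for every closed $C$ and basic $O$,
$$P(\sigma_C=1\text{ and }\emptyset\ne O\cap N(\sigma)\subset C)=0.\tag{A.3}$$

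We show that $N$ is empty almost surely. Suppose that $P(N\ne\emptyset)=3\gamma>0$. We construct on $\Sigma\times[0,1]^n$ a random element $v_n$ of rank $n$, and a random basic set $O_n$ which meets $N$ whenever $N\ne\emptyset$. Start with $O_0=T$. Given $O_{n-1}$, apply Lemma A.1 on $\Sigma\times[0,1]^{n-1}$ to the $\nu_k$, $k\ge n$, and the events
$$\Gamma_v=\{R(v)\cap O_{n-1}\cap N\ne\emptyset\}.$$

If (ii) held, we could form the closed set
$$C=T\setminus\bigcup_{k\ge n}\bigcup_{v\in V_k'}R(v).$$
Then $P_k(\sigma_C=1)>1-\gamma$ for $k\ge n$, so $P(\sigma_C=1)\ge1-\gamma$. Also $O_{n-1}\cap N\subset C$ outside an event of probability less than $\gamma$. With probability greater than $\gamma$ we would have both $\sigma_C=1$ and $\emptyset\ne O_{n-1}\cap N\subset C$. This contradicts (A.3), because $O_{n-1}$ has only countably many values.

Hence (i) holds, and it supplies $v_n$. Where $N\ne\emptyset$, let $O_n$ be the first basic set of diameter less than $1/n$ which meets $N$ and whose closure lies in $O_{n-1}$. On the event $\Gamma_{v_n}$, require in addition that its closure lie in $R(v_n)$. Where $N=\emptyset$, put $O_n=T$. This completes the construction.

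On $\Sigma\times[0,1]^{\mathbb N}$, let $b$ be the single point of $\bigcap\operatorname{cl}O_n$ where $N\ne\emptyset$, and let $b=0$ elsewhere. Then $b$ is measurable, and for every $n$ we have $b\in R(v_n)$ with probability at least $\gamma$. This contradicts (A.2). So $N=\emptyset$ almost surely.

*Step 3.* Let $\varepsilon>0$, enumerate $\mathcal C$ as $C_1,C_2,\dots$, and regard $P,P_k$ as measures on $\{0,1\}^{\mathcal C}$. Choose a compact set $H\subset\{N=\emptyset\}$ with $P(H)>1-\varepsilon$. Let $H_r$ be the set of points which agree with some point of $H$ in the coordinates $C_1,\dots,C_r$. It is open and closed, so there are indices $k_1<k_2<\cdots$ with $P_{k_r}(H_r)>1-\varepsilon$. Put
$$V_{k_r}'=\{v\in V_{k_r}\mid\sigma(v)\in H_r\}.$$

Fix $b\in T$. Since $N$ is empty on $H$, the open sets $\{\sigma_{C_j}=1\}$ with $b\in C_j$ cover $H$. By compactness, those with $j\le r_0$ suffice for some $r_0$. If $r\ge r_0$ and $v\in V_{k_r}'$, some $C_j$ therefore contains $b$ and misses $R(v)$. We have obtained a subsequence along which
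$$\nu_k(V_k')>1-\varepsilon,\qquad\limsup_k\max_{v\in V_k'}b\Delta v\le\delta\quad\text{for every }b\in T.\tag{A.4}$$

*Step 4.* Let $0<\varepsilon<1$. Apply (A.4) to successive subsequences, with $1/j$ and $2^{-j}\varepsilon$ in place of $\delta$ and $\varepsilon$. Take a diagonal subsequence, and at its $j$th index intersect the sets given by the first $j$ applications. We obtain sets $V_k''$ with $\nu_k(V_k'')>1-\varepsilon$. As $T$ is symmetric, the vectors $\Delta v$, $v\in V_k''$, listed in order of $k$, form a weakly null sequence. Together with $0$ they form a weakly compact set $K_1$.

By Egorov's theorem, the simple functions $\tilde\eta_k$ converge uniformly outside a set of measure at most $\varepsilon$. Their values outside that set lie in one norm compact set $K_2$. Along the diagonal subsequence, $\eta_k$ thus belongs to the weakly compact set $K_1+K_2$ except on a set of measure at most $2\varepsilon$. By Remark 4.2, $\Lambda$ has property (πd). ∎
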